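# Swapping Suffices: A Short Proof of Consistency for Reference-Only Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-only two-sample testing learns scores from one sample and uses them to examine another. The main theorem of Tian, Zhou, Peng and Liu (2026) says that their test, LOTTERY, is consistent whenever one of its scores is. Their proof computes the limits of the observed and permuted statistics and then separates them. In this paper, we show that neither limit is needed. After the points shared by the two batches cancel, the unknown fraction of swapped points drops out of the comparison because it is at most one. The law of large numbers finishes the proof. The argument also removes the condition on the ratio of the sample sizes and the second-moment condition on the query distribution. The original proof makes two assumptions that its statement omits: the calibration sample grows, and the weights stay fixed meanwhile. We prove the theorem under weaker conditions and show by counterexample that neither assumption can simply be dropped.

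## 1 Introduction

A two-sample test should rarely reject when two distributions agree, and should eventually reject when they differ. For permutation tests, the first property follows from symmetry. The second, consistency, takes more work, because the threshold is computed from the same data as the statistic. LOTTERY (Tian et al., 2026) is a permutation test for settings with many reference points and few query points. It learns several *reference-dependent representations* (RDRs) and adds up their weighted squared mean shifts on the query batch. Its main guarantee, Theorem 6.2 of that paper, is that one consistent RDR makes the whole test consistent.

**Related works.** The classical route to consistency bounds the permutation threshold or finds its limit (Hoeffding, 1952). Rindt et al. (2020) follow it for kernel independence tests, where the permuted statistic tends to zero. Kim et al. (2022) control the threshold through two moments of the permuted statistic. Dobriban (2022) treats signal-plus-noise models, and Pesarin and Salmaso (2013) treat univariate problems with only a finite mean. The only earlier proof of the LOTTERY theorem that we know is the original one.

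We borrow two devices. Comparing two labelings through the points they exchange is classical in permutation confidence intervals for a shift (Maritz, 1979; Tableman et al., 2014). Reducing from many random permutations to one is also standard, and appears in Dobriban (2022) and Tian et al. (2026).

**The mixture bottleneck.** A permuted LOTTERY batch mixes query and reference points, so its statistic does not tend to zero. Most of the original proof goes into finding what it does tend to. This raises a question: *can we show that the observed statistic is the larger one without finding either limit?*

**A swap viewpoint.** A permuted batch arises from the query batch by exchanging some query points for reference points. The exchange moves the vector of mean scores toward the origin. Only the direction of this move matters to the test, so we never estimate its length.

**Contributions.** First, we give a short, self-contained proof of the consistency theorem. Second, the same proof covers arbitrary ratios of hold-out size to query size, and query scores with only a first moment. Third, we show that the two assumptions left out of the original statement cannot simply be dropped.

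**Overview.** Section 2 defines the test and Section 3 explains the idea. Section 4 states the results and compares them with the original. Appendix A contains all proofs.

## 2 Preliminaries

**Asymmetric Two-sample Testing.** We observe independent i.i.d. samples $X^{\rm tr},X^{\rm cal},X^{\rm hold}$ from $\mathbb P$ and $Y$ from $\mathbb Q$. The last three have sizes $n_{\rm cal}\ge2$, $n$ and $m$. The null hypothesis is $H_0:\mathbb P=\mathbb Q$. A finite family $\mathcal F$ of real-valued RDRs is learned from $X^{\rm tr}$. As in the original proof, we condition on $X^{\rm tr}$, so each $f\in\mathcal F$ is a fixed function.

**The Aggregated Statistic.** Write $f(A)$ for the average of $f$ over a batch $A$, and put $\bar f=f(X^{\rm cal})$. Let $\hat\sigma_f$ be the sample standard deviation of $f$ on $X^{\rm cal}$ plus a fixed regularizer $\epsilon\ge0$. To keep the statistic defined, take $\epsilon>0$ if some $f$ is $\mathbb P$-almost surely constant, and replace $\hat\sigma_f$ by $1$ should it vanish.

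The weights $w_f>0$ are built from $(X^{\rm tr},X^{\rm cal})$, possibly with independent auxiliary randomness. The statistic, called $T_{\rm weight}$ by Tian et al., is

$$
T(A)=\sum_{f\in\mathcal F}\lambda_f\bigl(f(A)-\bar f\bigr)^2,\qquad \lambda_f=w_f/\hat\sigma_f^2 .
$$

The unweighted statistic is the case $w_f=1$.

**Pooled Permutation.** Draw size-$m$ subsets $S_1,\dots,S_B$ of $X^{\rm hold}\cup Y$, uniformly and independently. Subsets are chosen by position, independently of all data. Let $\hat\tau_\alpha$ be the $\lceil(1-\alpha)(B+1)\rceil$-th smallest of $T(Y),T(S_1),\dots,T(S_B)$. The test rejects when $T(Y)>\hat\tau_\alpha$.

**Consistent RDRs.** Define the mean shift and the calibration error of $f$ by

$$
\Delta_f=\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f,\qquad e_f=\bar f-\mathbb E_{\mathbb P}f .
$$

We call $f$ *consistent* if $\Delta_f\ne0$. This is the one property of a consistent RDR that the original proof uses. We write $o_p(1)$ for a term that tends to zero in probability, and $O_p(1)$ for one that is bounded in probability.

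## 3 Motivation

### 3.1 Limitations of Comparing Limits

Tian et al. assume $n/m\to\rho\in(0,\infty)$ and show that $T(Y)$ tends to a constant $C>0$. For a random subset $S$, a hypergeometric law of large numbers shows that the fraction of query points tends to $q=1/(1+\rho)$. They take limits on the two parts of $S$ and recombine them to get $T(S)\to q^2C$. Finally, they place a margin between $q^2C$ and $C$.

This determines more than the test uses, which is only the sign of $T(Y)-T(S)$. It also cannot work when $n/m\to0$, because the two limits then coincide.

### 3.2 Can We Determine the Sign Directly

View $T(Y)$ as the squared weighted length of the vector $V=(f(Y)-\bar f)_f$. Suppose $S$ exchanges a fraction $t$ of the query points. Its vector is then $V-tD$, where $D$ is the mean score of the departing points minus that of the arriving points.

Both $V$ and $D$ estimate $\Delta=(\Delta_f)_f$. The permuted vector therefore lies on a segment that starts at $V$ and ends near the origin. By convexity, every other point of that segment is closer to the origin than $V$ is. The value of $t\in(0,1]$ is irrelevant. Inequality (1) in Appendix A.2 is the exact form of this observation.

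## 4 Theoretical Analysis

We begin with validity, which is Theorem 6.1 of Tian et al. It is standard, and we include it for completeness.

**Theorem 4.1.** *Under $H_0$, we have $\Pr(T(Y)>\hat\tau_\alpha)\le\alpha$ for all sample sizes, all $B\ge 1$ and all $\alpha\in(0,1)$.*

The main result is consistency. The original proof concludes as $m\to\infty$ and $n_{\rm cal}\to\infty$, without specifying how the two limits are taken. One argument covers both the iterated and the joint limit.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$ and $B$ with $1/(B+1)\le\alpha$. Suppose that $\mathbb E_{\mathbb P}f^2<\infty$ and $\mathbb E_{\mathbb Q}|f|<\infty$ for all $f\in\mathcal F$, and that some $g\in\mathcal F$ is consistent. Then the test is consistent in both of the following senses, with no condition on $n/m$.*

*(a) Iterated limit. For arbitrary positive weights built from $(X^{\rm tr},X^{\rm cal})$ and every fixed $n_{\rm cal}$,*

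$$
\liminf_{m,n\to\infty}\Pr\bigl(T(Y)>\hat\tau_\alpha\bigr)\ \ge\ 1-\frac{16}{n_{\rm cal}}\sum_{f:\,\Delta_f\ne0}\frac{\operatorname{Var}_{\mathbb P}f}{\Delta_f^2}.
$$

*The right side tends to $1$ as $n_{\rm cal}\to\infty$.*

*(b) Joint limit. Let $m,n,n_{\rm cal}\to\infty$ at any rates. If the weights are fixed, or more generally if they vary with $w_f/w_g=O_p(1)$ for all $f$, then $\Pr(T(Y)>\hat\tau_\alpha)\to1$.*

If the hypotheses hold for almost every $X^{\rm tr}$, Fatou's lemma gives both consistency statements unconditionally.

The printed statement of Theorem 6.2 does not say that $n_{\rm cal}$ grows, or that the weights are held fixed while it does. Its proof assumes both, and the statement is false if either assumption is simply omitted.

**Proposition 4.3.** *There are examples with $n=m$, all moments finite, and a consistent RDR whose own test has power tending to one, in which:*

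*(i) all weights equal $1$, $n_{\rm cal}\ge2$ is any fixed number, and $\limsup_m\Pr(T(Y)>\hat\tau_\alpha)<1$;*

*(ii) $n_{\rm cal}=m$, the weights are positive and depend only on $n_{\rm cal}$, and $\limsup_m\Pr(T(Y)>\hat\tau_\alpha)\le\alpha$.*

### 4.1 Discussion

Theorem 4.2 contains everything the original argument establishes. The table shows which steps and assumptions disappear.

| | Tian et al. (2026) | This paper |
|---|---|---|
| Composition of $S$ | hypergeometric law of large numbers | only that the number of swaps diverges |
| Limit of $T(S)$ | found by splitting $S$ and recombining | not needed |
| Comparison with $T(Y)$ | margin between $q^2C$ and $C$ | $t\le1$ |
| Ratio $n/m$ | converges in $(0,\infty)$ | unrestricted |
| Moments under $\mathbb Q$ | two | one |

The particular uncertainty weights of Tian et al. use size-$m$ subsets of $X^{\rm cal}$, so they belong to the joint limit. The original proof treats them as constants, whereas part (b) asks only that their ratios be bounded in probability. Whether this holds depends on a perturbation scheme that the method leaves open, and neither paper verifies it for a specific scheme.

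## 5 Conclusion

We proved the consistency of LOTTERY by comparing the observed and permuted batches through the points they exchange. This makes the limiting behavior of the permuted statistic unnecessary. As a result, the guarantee extends to $n/m\to\infty$, the severely asymmetric regime for which the test was designed.

## Impact Statement

This work is theoretical and does not change the test. It shows users that the power guarantee requires an adequate calibration sample and weights that do not suppress the informative RDRs.

## A Proofs of Theoretical Analysis

### A.1 Detailed Proof of Theorem 4.1

We use the usual exchangeability argument (Hemerik and Goeman, 2018).

*Proof.* Condition on $X^{\rm cal}$ and the weights. Under $H_0$, an independent uniform shuffle of the pooled sample leaves its law unchanged. The shuffle sends the positions of $Y,S_1,\dots,S_B$ to $B+1$ independent uniform subsets. Hence the $B+1$ statistics are exchangeable, and each is equally likely to exceed $\hat\tau_\alpha$. At most $\alpha(B+1)$ of them do so. ∎

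### A.2 Detailed Proof of Theorem 4.2

*Proof.* In both (a) and (b), $e_f$ and $\lambda_f/\lambda_g$ are $O_p(1)$. In (a) they do not depend on $m,n$. In (b) the law of large numbers sends $e_f$ to zero and each $\hat\sigma_f$ to a positive constant.

**Many points are swapped.** Let $S=S_1$ and $K=|Y\setminus S|=|S\setminus Y|$. Exactly $\binom mk\binom nk$ subsets have $K=k$. So for each fixed $k\ge0$ and all $m,n>k$,

$$
\Pr(K=k)\le\frac{\Pr(K=k)}{\Pr(K=k+1)}=\frac{(k+1)^2}{(m-k)(n-k)}\to0 .
$$

Thus $K\to\infty$ in probability, and we may work on $\{K\ge1\}$.

**The swap lowers the statistic.** Put

$$
t=K/m,\qquad V_f=f(Y)-\bar f,\qquad D_f=f(Y\setminus S)-f(S\setminus Y).
$$

The shared points cancel, so $f(S)-\bar f=V_f-tD_f$. Since $0<t\le1$,

$$
\frac{T(Y)-T(S)}{t}=\sum_f\lambda_f\bigl(2V_fD_f-tD_f^2\bigr)\ \ge\ \sum_f\lambda_f\bigl(2V_fD_f-D_f^2\bigr). \tag{1}
$$

Given the positions in $S$, the variable $D_f$ is an average of $K$ i.i.d. copies of $f(y)-f(x)$, with $(x,y)\sim\mathbb P\otimes\mathbb Q$. Since $K$ and $m$ diverge, the weak law of large numbers gives

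$$
D_f=\Delta_f+o_p(1),\qquad V_f=\Delta_f-e_f+o_p(1). \tag{2}
$$

Substituting into (1),

$$
\frac{T(Y)-T(S)}{t\lambda_g}\ \ge\ \sum_f\frac{\lambda_f}{\lambda_g}\bigl(\Delta_f^2-2\Delta_fe_f\bigr)+o_p(1).
$$

Let $E$ be the event that $|e_f|\le|\Delta_f|/4$ for every $f$ with $\Delta_f\ne0$. On $E$, every summand is nonnegative and the summand for $g$ is at least $\Delta_g^2/2>0$. Hence $\Pr\bigl(E,\ T(S)\ge T(Y)\bigr)\to0$.

**The test rejects.** Since $\lceil(1-\alpha)(B+1)\rceil\le B$, the test rejects whenever $T(Y)$ exceeds every $T(S_b)$. A union bound gives

$$
\Pr\bigl(T(Y)\le\hat\tau_\alpha\bigr)\le\Pr(E^c)+B\Pr\bigl(E,\ T(S)\ge T(Y)\bigr)=\Pr(E^c)+o(1). \tag{3}
$$

By Chebyshev's inequality, $\Pr(E^c)\le\frac{16}{n_{\rm cal}}\sum_{f:\,\Delta_f\ne0}\operatorname{Var}_{\mathbb P}f/\Delta_f^2$. This proves both (a) and (b). ∎

### A.3 Detailed Proof of Proposition 4.3

*Proof.* Take $n=m$ and

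$$
\mathbb P=\mathrm{Unif}[0,1]\otimes\mathcal N(0,1),\qquad \mathbb Q=\mathrm{Unif}[2,3]\otimes\mathcal N(\theta,1).
$$

Let $\mathcal F=\{g,h\}$ consist of the first and second coordinates. Then $\Delta_g=2$ and $|e_g|\le1/2=\Delta_g/4$ surely. By (3), the test based on $g$ alone has power tending to one, whether $n_{\rm cal}$ is fixed or grows.

(i) Take $\theta=1$ and $w_g=w_h=1$, and fix $n_{\rm cal}$. Put $L=\sum_f\lambda_f\Delta_f(\Delta_f-e_f)$. The mean and variance of a Gaussian sample are independent, so $e_h$ is a nondegenerate Gaussian variable independent of $(\lambda_g,\lambda_h,e_g)$. Its coefficient in $L$ is $-\lambda_h\ne0$, so $\Pr(L<0)>0$. The equality in (1), together with (2), gives

$$
\frac{T(Y)-T(S)}{t}\le2\sum_f\lambda_fV_fD_f=2L+o_p(1).
$$

Hence $\Pr\bigl(L<0,\ T(Y)>T(S)\bigr)\to0$. Rejection requires $T(Y)>T(S_b)$ for some $b$. By a union bound, the upper limit of the power is at most $1-\Pr(L<0)<1$.

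(ii) Take $\theta=0$, $n_{\rm cal}=m\ge2$ and $(w_g,w_h)=(\eta,1)$. Fix $m$. For each subset $S\ne Y$,

$$
\bigl(h(Y)-\bar h\bigr)^2-\bigl(h(S)-\bar h\bigr)^2=\bigl(h(Y)-h(S)\bigr)\bigl(h(Y)+h(S)-2\bar h\bigr).
$$

This is almost surely nonzero, because both factors are nondegenerate Gaussian variables. The decision of the test depends only on which $b$ satisfy $T(S_b)<T(Y)$. Therefore, as $\eta\downarrow0$, it converges almost surely to the decision of the test based on $h$ alone.

That test rejects with probability at most $\alpha$, by Theorem 4.1 applied to the second coordinates. By bounded convergence, we can choose $\eta=\eta(n_{\rm cal})>0$ so that the power is at most $\alpha+1/m$. ∎
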